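\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{The cost of Gripenberg-like algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Gripenberg-like algorithm of Guglielmi and Maiale approximates the lower spectral radius of a finite family of non-negative matrices to accuracy $\delta$ by pruning the tree of products with an antinorm. We ask how many products survive. We work under the assumptions of their convergence theorem, with a fixed positive Lipschitz antinorm. If the family is dominant, meaning that finitely many optimal products and their powers are separated from all other products by a gap, the number is $\delta^{-p}$ up to logarithmic factors, for an integer $p$. Otherwise it is $\exp(\delta^{-1+o(1)})$, provided the antinorm stays uniformly below the spectral radius on long, nearly optimal products. Such antinorms exist for every primitive family.

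The exponent can be very large. With the $1$-antinorm, the $2\times2$ test example of Guglielmi and Maiale needs at least a constant times $\delta^{-901}$ products. For two $d\times d$ matrices with independent uniform entries in $[0,1]$, the ratio $p/\sqrt{d\log d}$ converges in law to $1/|Z|$, with $Z$ standard Gaussian. We also treat Gripenberg's original algorithm for non-defective real families, where the integer exponent and the nearly exponential lower bound are proved under a rank-one condition.
\end{abstract}

\maketitle

\section{Introduction}

The joint spectral radius (JSR) $\hat\rho$ and the lower spectral radius (LSR) $\check\rho$ measure the fastest and the slowest growth of products from a matrix family. Two kinds of algorithms are commonly used to compute them.

The polytope algorithm aims at the exact value. Its termination is governed by \emph{dominance}, a gap between the optimal products and all the others \cite{GP13,GP16}.

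Gripenberg's algorithm \cite{Gr} aims at a prescribed accuracy $\delta$ and discards the products that cannot matter at that accuracy. Guglielmi and Maiale \cite{GM} carried it over to the LSR, using the Gelfand formula for antinorms from \cite{GZ}. Their experiments with a fixed antinorm raise a question. On a pair of $2\times2$ matrices the optimal product appears at degree $8$. Yet a million antinorm evaluations leave an error of $10^{-3}$, with $116265$ products alive at one level. On large random positive matrices they find the method impractical. \emph{How many products does the algorithm keep as $\delta\to0$, and which property of the family decides this?}

As far as we know, earlier work provides convergence proofs \cite{Gr,GM,Ma}, numerical experience \cite{Me}, and the observation that the required degree is usually of order $1/\delta$ \cite[Section 1]{GP13}. The last gives only an exponential upper bound, which ignores the pruning.

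\subsection{Main results of the article}

Let $N(\delta)$ be the number of products kept. We consider non-negative families that satisfy the assumptions of \cite{GM}, and positive Lipschitz antinorms. Theorem~\ref{thm:main} shows that dominance governs the cost of this algorithm too.
\begin{itemize}
\item For a dominant family and any antinorm, $N(\delta)$ equals $\delta^{-p}$ up to logarithmic factors, where $p$ is an integer.
\item For any other family, $N(\delta)=\exp(\delta^{-1+o(1)})$ whenever the antinorm is \emph{slack}, that is, uniformly non-extremal on long, nearly optimal products.
\end{itemize}
For slack antinorms, intermediate costs such as $\delta^{-\log(1/\delta)}$ or $\exp(\delta^{-1/2})$ therefore never occur. A primitive family has polynomial cost for every antinorm if and only if it is dominant (Corollary~\ref{cor:primitive}).

We then treat the two experiments above, with the $1$-antinorm. We prove a lower bound of order $\delta^{-901}$ for the $2\times2$ example (Proposition~\ref{prop:example}) and find the limit law of $p$ for uniform random entries (Theorem~\ref{thm:random}). On the other hand, if a dominant family has a single optimal cycle, a suitably weighted $1$-antinorm gives the exact LSR in finitely many steps (Proposition~\ref{prop:restart}). Theorem~\ref{thm:jsr} extends the main result to the JSR of non-defective real families, under the conditions stated there.

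The result resembles the gap between polynomial and exponential growth for regular languages \cite{SYZS}, but here no finite automaton is given. For the lower bound we use subword graphs of logarithmic order, a device from the study of periodic approximation \cite{BQ,Mo}. We combine them with a gluing estimate in the style of the avalanche principle \cite{GS}.

\subsection{Outline of the article}

Section~\ref{sec:prelim} contains the preliminaries. Section~\ref{sec:cost} proves the main theorem and describes an adaptive choice of antinorm. Sections~\ref{sec:example} and~\ref{sec:random} concern the $2\times2$ example and random families. Section~\ref{sec:conclusion} lists what remains open and deals with the JSR.

\section{Lower spectral radius}\label{sec:prelim}

Let $\cF=\{A_1,\dots,A_m\}$ consist of non-negative $d\times d$ matrices. For a word $w=i_1\cdots i_k$ put $|w|=k$ and $P_w=A_{i_1}\cdots A_{i_k}$, with $P_\emptyset=I$. The prefix of length $j$ is $w|_j$. A \emph{factor} is a block of consecutive letters, and a \emph{rotation} is a cyclic permutation. A nonempty word is \emph{simple} if it is not a power of a shorter word. Recall \cite[(1.1)]{BM} that
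\[
\check\rho=\lim_{k\to\infty}\min_{|w|=k}\|P_w\|^{1/k}=\inf_{w\ne\emptyset}\rho(P_w)^{1/|w|}.
\]
Words attaining the infimum are \emph{optimal}. Inequalities between vectors are entrywise, and $\one=(1,\dots,1)^T$. Except in Section~\ref{sec:random}, the constants in $O(\cdot)$ and $\asymp$ may depend on the family and the antinorm, but not on words or on $\delta$.

\subsection{Admissible families}

A non-negative matrix $P$ is \emph{asymptotically rank-one} if $\rho(P)>0$ is a simple eigenvalue and all other eigenvalues have smaller modulus. Let $H_P$ be the hyperplane orthogonal to its left Perron vector. The following is the assumption of \cite{GM}, for the cone $\R^d_+$.

\begin{definition}
$\cF$ is \textbf{admissible} if all nonempty products are asymptotically rank-one and the closure of $\bigcup_{w\neq\emptyset}H_{P_w}$ meets $\R^d_+$ only at $0$.
\end{definition}

The family is \emph{primitive} if all products of some fixed length are positive. In that case every left Perron vector is a non-negative combination of the rows of one of finitely many positive matrices. Normalize these vectors to have sum one. Their closure $U(\cF)$ is then a compact subset of the open simplex, so primitive families are admissible.

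The next lemma adapts Wolfowitz's argument for stochastic matrices \cite{Wo}.

\begin{lemma}\label{lem:rankone}
Let $\cF$ be admissible and $u_w=P_w^T\one$. There are $\kappa\ge1$, $\theta\in(0,1)$ and probability vectors $v_w$ such that
\[
\kappa^{-1}\rho(P_w)\one\le u_w\le\kappa\rho(P_w)\one,\qquad
P_w=v_wu_w^T+O\big(\theta^{|w|}\rho(P_w)\big).
\]
\end{lemma}

\begin{proof}
Scale the left Perron vector $y_P$ of a product $P$ so that its largest entry is $1$. If its $j$-th entry tended to $0$ along a sequence of products, then $e_j$ would lie in the closure of $\bigcup H_P$. Hence $\kappa^{-1}\one\le y_P\le\one$ for some $\kappa$. Multiplying by $P^T$ gives the first claim. In particular, no product has a zero column.

By Ramsey's theorem there is $n_0$ such that every word of length $n_0$ has a nonempty factor whose matrix $Q$ has the same zero pattern as $Q^2$. The limit of $Q^n/\rho(Q)^n$ has a positive row, so $Q$ has one too. Multiplication on either side by a non-negative matrix without zero columns preserves this property. Thus all products of length $n_0$ have a positive row.

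The matrices $M_w=P_w\diag(u_w)^{-1}$ are column-stochastic. We have $M_{wt}=M_wG$, where $G=\diag(u_w)P_t\diag(u_{wt})^{-1}$ is column-stochastic as well. If $|t|=n_0$, the first claim shows that some row of $G$ is bounded below by a constant $g>0$ independent of $w$ and $t$. So the diameter of the set of columns of $M_w$ never increases as $w$ is extended, and it shrinks by a factor $1-g$ every $n_0$ letters. Take $v_w$ to be any column of $M_w$.
\end{proof}

Since no $A_i$ has a zero column, $\check\rho>0$. Rescaling $\cF$ only rescales $\delta$, so \emph{from now on we normalize $\check\rho=1$}.

\subsection{Antinorms}

In this article an \emph{antinorm} is a concave, positively homogeneous, Lipschitz function $a$ on $\R^d_+$ that is positive away from $0$. This covers all positive polytope antinorms. For $Q\ge0$ and $u\ge0$ set
\[
a(Q)=\min_{a(x)=1}a(Qx),\qquad a^*(u)=\min_{a(x)=1}u^Tx.
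\]
The function $Q\mapsto a(Q)$ is supermultiplicative, Lipschitz, and comparable to the smallest column sum of $Q$. It satisfies $a(Q)\le\rho(Q)$, and
\begin{equation}\label{eq:split}
a(vu^T)=a(v)\,a^*(u)\qquad(u,v\ge0).
\end{equation}
For $y>0$, the \emph{weighted $1$-antinorm} is $a_y(x)=y^Tx$, and $a_y(Q)=\min_j(y^TQ)_j/y_j$. The $1$-antinorm is $a_\one$.

We compare $a$ with the extremal antinorm $a_0(x)=\inf_wu_w^Tx$, where the empty word is included. This construction is standard; see \cite{GP13} and \cite[Lemma 2.5]{Ma}. By Lemma~\ref{lem:rankone}, $u_w\ge\kappa^{-1}\one$, and the infimum can be restricted to words with $u_w\le\kappa^2\one$. Thus $a_0$ is positive and Lipschitz. Clearly $a_0(A_ix)\ge a_0(x)$. Define
\[
c(w)=\log\rho(P_w)\ge0,\qquad\phi(w)=-\log a(P_w),\qquad\phi_0(w)=-\log a_0(P_w).
\]

\begin{lemma}\label{lem:P}
For an admissible family the following hold.
\begin{enumerate}[label=\textup{(P\arabic*)}]
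\item The functions $\phi,\phi_0$ are subadditive and at least $-c$. Moreover $\phi_0\le0$, $|\phi-\phi_0|\le C_0$ for a constant $C_0$, and $\phi_0$ vanishes at some word of each length.
\item For each $B$, uniformly over words with $\phi_0(w)\ge-B$, we have $\|P_w\|\asymp1$ and $P_w=v_wu_w^T+O(\theta^{|w|})$ with $\|v_w\|\asymp\|u_w\|\asymp1$.
\item For each $\eps>0$ there is $M$ with this property: if $\phi_0(w)\ge-C_0$, then any $M$ distinct prefixes of $w$ include two, $\alpha$ and $\alpha t$, with $t\ne\emptyset$ and $c(t)<\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:rankone} gives $a(P_w)\asymp a_0(P_w)\asymp\rho(P_w)\asymp\|P_w\|$. If $\phi_0$ were negative on all words of some length, supermultiplicativity would give $\check\rho>1$. With the facts above, this proves (P1) and (P2).

By (P1),
\begin{equation}\label{eq:factor}
\phi_0(z)\ge\phi_0(w)\quad\text{whenever $z$ is a factor of $w$}.
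\end{equation}
So in (P3) the vectors $u_\alpha$, for prefixes $\alpha$ of $w$, lie in a fixed compact subset of the open orthant. If $M$ is large, two of them satisfy $u_\alpha^TP_t=u_{\alpha t}^T\le e^{\eps/2}u_\alpha^T$. This implies $\rho(P_t)\le e^{\eps/2}$.
\end{proof}

\subsection{Dominant families and slack antinorms}

\begin{definition}\label{def:dominant}
$\cF$ is \textbf{dominant} if, for some $\gamma>0$, only finitely many simple words have $c(w)<\gamma$.
\end{definition}

By (P1) and (P3), the infimum of $c$ over nonempty words is $0$. A dominant family therefore has an optimal word. After decreasing $\gamma$, we may assume that
\begin{equation}\label{eq:gap}
\text{every nonempty $w$ with $c(w)<\gamma$ is a power of a simple optimal word.}
\end{equation}
This is the notion of dominance of \cite{GP13,GP16}, in its form for the LSR.

\begin{definition}\label{def:slack}
The antinorm $a$ is \textbf{slack} for $\cF$ if there is $\eta\in(0,1)$ such that $\phi(w)\ge\eta$ whenever $|w|\ge1/\eta$ and $c(w)\le\eta$.
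\end{definition}

Equivalently, there is no sequence of products of increasing length along which both the spectral radius and the antinorm tend to $1$.

\begin{lemma}\label{lem:slack}
Let $\cF$ be primitive and let $y\notin U(\cF)$ be a positive probability vector. Then $a_y$ is slack.
\end{lemma}

\begin{proof}
Suppose such a sequence exists. By (P2), a subsequence converges to a matrix $P$ with $\rho(P)=a_y(P)=1$. Long products begin and end with one of finitely many positive matrices, so their entries are mutually comparable. Hence $P>0$. Pairing $y^TP\ge y^T$ with the right Perron vector of $P$ gives $y^TP=y^T$. The left Perron vector is continuous at $P$, so $y\in U(\cF)$, a contradiction.
\end{proof}

\section{The cost of the Gripenberg-like algorithm}\label{sec:cost}

\subsection{Proof of the main result}

We recall the algorithm of \cite[Section 3.1]{GM}. Fix an antinorm $a$ and $\delta>0$, and let $q(w)=\max_{1\le j\le|w|}a(P_{w|_j})^{1/j}$. Let $S_1$ be the set of letters and $s_1=\min_i\rho(A_i)$. For $k\ge2$ put
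\[
S_k=\{wi: w\in S_{k-1},\ q(wi)<s_{k-1}-\delta\},\qquad
s_k=\min\Big\{s_{k-1},\min_{w\in S_k}\rho(P_w)^{1/k}\Big\}.
\]
The algorithm ends when $S_k$ is empty, and then $s_k-\delta\le\check\rho\le s_k$. As in the implementation of \cite{GM}, products are stored as words, without merging equal matrices. We study
\[
N(\delta)=\sum_{k\ge1}\#S_k.
\]
The number of antinorm evaluations is $m+mN(\delta)$.

\begin{theorem}\label{thm:main}
Let $\cF$ be admissible and let $a$ be a positive Lipschitz antinorm.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\cF$ is dominant, there are an integer $p=p(\cF,a)\ge0$ and a constant $C$ such that, for small $\delta$,
\begin{equation}\label{eq:poly}
C^{-1}\delta^{-p}\le N(\delta)\le C\delta^{-p}|\log\delta|^{C}.
\end{equation}
\item If $\cF$ is not dominant and $a$ is slack, then $N(\delta)=\exp(\delta^{-1+o(1)})$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

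\begin{proof}
Part (i) follows from Lemmas~\ref{lem:tree} and~\ref{lem:exponent}, and part (ii) from Lemmas~\ref{lem:tree} and~\ref{lem:lower}.
\end{proof}

Together with Lemma~\ref{lem:slack}, this gives a characterization.

\begin{corollary}\label{cor:primitive}
For a primitive family the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\cF$ is dominant;
\item $N(\delta)$ is polynomially bounded in $1/\delta$ for every positive Lipschitz antinorm;
\item for some $a_y$ as in Lemma~\ref{lem:slack} and some $r<1$, we have $N(\delta)\le\exp(\delta^{-r})$ along a sequence $\delta\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}
Some condition on $a$ is needed in (ii). Take $m\ge2$ positive row-stochastic matrices whose first columns have all entries greater than $1/d$. All nonempty words are optimal and $\one/d\notin U(\cF)$, so the $1$-antinorm has nearly exponential cost. The transposed family is not dominant either, but there the $1$-antinorm is extremal and $S_2=\emptyset$.
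\end{remark}

We first remove the dependence on the upper bounds $s_k$. For $\tau\ge0$ let
\[
T(\tau)=\{w\neq\emptyset:\ \phi(w|_j)>\tau j\ \text{ for }1\le j\le|w|\}.
\]
By (P1), every $w\in T(\tau)$ satisfies $\phi_0(w)\ge-C_0$ and $\tau|w|\le C_0$.

\begin{lemma}[Reduction]\label{lem:tree}
Let $\tau=-\log(1-\delta)$. Then $\#T(\tau)\le N(\delta)\le\exp(O(1/\delta))$. If an optimal word exists, then $N(\delta)=\#T(\tau)+O(1)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Since $s_k$ is non-increasing, $S_k=\{w:|w|=k,\ q(w)<s_{k-1}-\delta\}$ for $k\ge2$. As $s_{k-1}\ge1$, this set contains the $k$-th level of $T(\tau)$, with equality if $s_{k-1}=1$.

If $w\in S_k$ and $k\ge2$, then $\rho(P_w)\le Ca(P_w)$ gives $s_k\le C^{1/k}(s_{k-1}-\delta)$. This is at most $s_{k-1}-\delta/2$ once $k\ge C'/\delta$. Since $1\le s_k\le s_1$, only $O(1/\delta)$ levels are nonempty.

Next we note that
\begin{equation}\label{eq:cycle}
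\text{every optimal word $\pi$ has a rotation whose prefixes all satisfy $\phi\ge0$.}
\end{equation}
Otherwise $\pi^n$ could be cut into prefixes of rotations with $\phi<0$ and a remainder shorter than $\pi$. This would give $\phi(\pi^n)\to-\infty$, whereas $\phi(\pi^n)\ge-c(\pi^n)=0$.

Fix such a rotation, of length $k_0\ge2$, squaring $\pi$ first if necessary. The number $s_{k_0-1}$ lies in a finite set independent of $\delta$. So for small $\delta$ either $s_{k_0-1}=1$ or $s_{k_0-1}-\delta>1$. In the second case the rotation belongs to $S_{k_0}$. In both cases $s_{k_0}=1$, which proves the last claim.
\end{proof}

\subsubsection{Dominant families}

Let $\cF$ be dominant, and let $\Lambda$ be the finite, shift-invariant set of sequences $\pi^\infty$ with $\pi$ optimal. Choose $\ell$ so that the elements of $\Lambda$ are distinguished by their first $\ell$ letters.

The \emph{window} of $w$ at a position $j\le|w|-\ell$ is the factor of length $\ell+1$ starting there. The position is \emph{regular} if its window is a prefix of an element of $\Lambda$, and \emph{irregular} otherwise. A \emph{run} is a maximal interval of regular positions. Consecutive windows overlap in $\ell$ letters. Hence, for a run $[i,j]$, the word copies a single element of $\Lambda$ from position $i$ to position $j+\ell$.

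\begin{lemma}[Bounded defects]\label{lem:defects}
There is $b$ such that every word in $T(0)$ has at most $b$ irregular positions. Consequently $\#T(\tau)=O(\tau^{-b-1})$.
\end{lemma}

\begin{proof}
Take $M$ from (P3) with $\eps=\gamma$, and let $b=Mm^{\ell+1}$. If $w$ has more than $b$ irregular positions, then $M$ of them carry the same window $z$. Apply (P3) to the prefixes preceding these positions. We obtain prefixes $\alpha z$ and $\alpha tz$ of $w$ with $c(t)<\gamma$. Then $z$ is a prefix of $tz$, and hence of $t^\infty$. But $t^\infty\in\Lambda$ by \eqref{eq:gap}, a contradiction.

Thus a word in $T(0)$ has at most $b+1$ runs and at most $b+\ell$ letters outside them. It follows that
\begin{equation}\label{eq:code}
\text{only $O(1)$ words in $T(0)$ have a given list of run lengths.}
\end{equation}
In $T(\tau)$ each of these lengths is at most $C_0/\tau$.
\end{proof}

Call $r\ge1$ \emph{attainable} if there are optimal words $\pi_1,\dots,\pi_r$ and words $\alpha_0,\dots,\alpha_r$ such that the words
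\begin{equation}\label{eq:pattern}
\alpha_0\pi_1^{n_1}\alpha_1\cdots\pi_r^{n_r}\alpha_r,\qquad n_1,\dots,n_r\ge0,
\end{equation}
are pairwise distinct and $\phi$ has a positive lower bound $\eta'$ on all their nonempty prefixes. The nonempty words \eqref{eq:pattern} shorter than $\eta'/\tau$ lie in $T(\tau)$. So, with or without dominance,
\begin{equation}\label{eq:attain}
r\text{ attainable}\quad\Longrightarrow\quad\#T(\tau)\ge C^{-1}\tau^{-r}\text{ for small }\tau.
\end{equation}
Let $p$ be the largest attainable integer, or $0$ if there is none. By Lemma~\ref{lem:defects}, $p\le b+1$.

\begin{lemma}[Exponent]\label{lem:exponent}
For small $\tau$ we have $C^{-1}\tau^{-p}\le1+\#T(\tau)\le C\tau^{-p}|\log\tau|^{b+1}$.
\end{lemma}

\begin{proof}
The lower bound is \eqref{eq:attain}. For the upper bound, call a run \emph{long} if its length exceeds $K|\log\tau|$, with $K$ to be chosen. By \eqref{eq:code}, it suffices to show that a word $w\in T(\tau)$ has at most $p$ long runs.

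Suppose it has $r\ge1$ of them. Write $w$ in the form \eqref{eq:pattern}, where $\pi_i$ is simple and $\pi_i^{n_i}$ fills the $i$-th long run up to a remainder shorter than $\pi_i$. Consider all words obtained by raising the exponents. The periodicity extends $\ell$ letters beyond each run. So an extra copy of $\pi_i$ just inserts $|\pi_i|$ regular windows into that run. The new words have different lists of run lengths and are therefore distinct.

Each $P_{\pi_i}$ is asymptotically rank-one with spectral radius $1$. Hence, for some $\theta_1<1$,
\begin{equation}\label{eq:powers}
P_{\pi_i}^{k}=P_{\pi_i}^{n}+O(\theta_1^{n})\qquad(k\ge n).
\end{equation}
Every nonempty prefix of a new word becomes a nonempty prefix of $w$ when some of its exponents are lowered to $n_i$ or $n_i-1$. The matrices of the two prefixes are products of $O(b)$ terms, each a power of some $P_{\pi_i}$ or the matrix of a factor of $w$. These terms are bounded, by \eqref{eq:factor} and (P2). So the two matrices differ by $O(\theta_1^{\min_in_i})$, which is $O(\tau^2)$ if $K$ is large.

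On nonempty prefixes of $w$ we have $\tau<\phi\le C_0$. Since $a$ is Lipschitz, for small $\tau$ we get $\phi\ge\tau/2$ on all nonempty prefixes of the new words. After absorbing $\pi_i^{n_i}$ into $\alpha_i$, this says that $r$ is attainable. Thus $r\le p$.
\end{proof}

\subsubsection{Non-dominant families}

Call a word \emph{good} if $\phi_0\ge-1$ on it. By \eqref{eq:factor}, factors of good words are good.

\begin{lemma}[Gluing]\label{lem:glue}
There are constants $C_1,k_1$ and real functions $L,R$ on good words such that the following hold for $|z|=|z'|=k\ge k_1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\alpha z$ and $z\beta$ are good, then $\phi_0(\alpha z\beta)\ge\phi_0(\alpha z)+\phi_0(z\beta)-C_1\theta^k$.
\item If a good word $w$ begins with $z$ and ends with $z'$, then
\[
|\phi(w)-\phi_0(w)-L(z)-R(z')|\le C_1\theta^k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrices $P_\alpha,P_z,P_\beta$ are bounded, and $P_z=v_zu_z^T+O(\theta^k)$. By \eqref{eq:split} and Lipschitz continuity,
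\[
a_0(P_{\alpha z\beta})\,a_0(P_z)=a_0(P_{\alpha z})\,a_0(P_{z\beta})+O(\theta^k).
\]
The main term lies in $[e^{-2},e^2]$. Take logarithms and use $\phi_0(z)\le0$.

(b) Write $P_w=P_zQ=Q'P_{z'}$, with $Q,Q'$ bounded. Then
\[
P_w=v_z(u_z^TQ)+O(\theta^k)=(Q'v_{z'})u_{z'}^T+O(\theta^k).
\]
Multiplying on the left by $v_z^T/\|v_z\|_2^2$ gives $u_z^TQ=\lambda u_{z'}^T+O(\theta^k)$ for a scalar $\lambda\ge0$. Hence $P_w=\lambda v_zu_{z'}^T+O(\theta^k)$. Since $a(P_w)\asymp1$, we obtain
\[
a(P_w)=\lambda\,a(v_z)\,a^*(u_{z'})\,\big(1+O(\theta^k)\big),
\]
and likewise for $a_0$. The scalar cancels in the quotient. Take $L(z)=\log\frac{a_0(v_z)}{a(v_z)}$ and $R(z')=\log\frac{a_0^*(u_{z'})}{a^*(u_{z'})}$.
\end{proof}

Now let $\cF$ be non-dominant. There are simple words $w_i$ with $|w_i|\to\infty$ and $c(w_i)\to0$. After passing to a diagonal subsequence, for each $k$ the set of factors of length $k$ of $w_i^\infty$ is independent of $i$ for large $i$. Call this set $\cL_k$. Each of its words is a factor of a rotation of $w_i$ for all large $i$. So (P1) and \eqref{eq:factor} give
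\begin{equation}\label{eq:zero}
\phi_0=0\quad\text{on }\cL_k.
\end{equation}
For large $n$ put $\ell_n=\lceil2\log n/|\log\theta|\rceil$. Let $\Omega_n$ be the set of words of length $n$ all of whose factors of length $\ell_n+1$ lie in $\cL_{\ell_n+1}$.

\begin{lemma}[Branching]\label{lem:count}
$\#\Omega_n\ge\exp(n^{1-o(1)})$.
\end{lemma}

\begin{proof}
The sequence $\#\cL_k$ is submultiplicative, so $h=\lim_k\frac1k\log\#\cL_k$ exists. If $h>0$, the claim follows from $\cL_n\subseteq\Omega_n$.

If $h=0$, then $V:=\#\cL_{\ell_n}=n^{o(1)}$. Consider the directed graph with vertex set $\cL_{\ell_n}$ in which each word of $\cL_{\ell_n+1}$ is an edge from its prefix to its suffix. For large $i$, the sequence $w_i^\infty$ traces a closed walk through all the edges, so the graph is strongly connected. It is not a single cycle, because the least period $|w_i|$ tends to infinity.

A walk through $V$ consecutive vertices of out-degree one would close up into a cycle without exits, which is therefore impossible. So at least two walks of length $V$ start at every vertex. The words of $\Omega_n$ correspond to the walks of length $n-\ell_n$. Hence $\#\Omega_n\ge2^{\lfloor(n-\ell_n)/V\rfloor}$.
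\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
If $\cF$ is not dominant and $a$ is slack, then $\#T(\tau)\ge\exp(\tau^{-1+o(1)})$.
\end{lemma}

\begin{proof}
Let $\eps=\eta/10$, with $\eta$ from Definition~\ref{def:slack}. Fix $k\ge k_1$ with $C_1\theta^k\le\eps$. Fix $w=w_i$ such that $|w|\ge\max\{k,1/\eta\}$, $c(w)\le\eps$, and $\cL_k$ is the set of factors of length $k$ of $w^\infty$.

\emph{Step 1: a beginning that suits every ending.} Rotate $w$ so that it ends with a minimizer of $R$ on $\cL_k$, and let $z_0=w|_k$. Slackness gives $\phi(w)-\phi_0(w)\ge\eta$. So Lemma~\ref{lem:glue}(b) yields
\begin{equation}\label{eq:LR}
L(z_0)+R(z)\ge9\eps\qquad\text{for all }z\in\cL_k.
\end{equation}

\emph{Step 2: many continuations.} Let $\tau$ be small, $n=\lfloor\eps/\tau\rfloor$ and $\omega\in\Omega_n$. Add the letters of $\omega$ one at a time, using \eqref{eq:zero} and Lemma~\ref{lem:glue}(a) with overlaps of length $\ell_n$. By induction every prefix is good, and
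\[
\phi_0(\omega)\ge-nC_1\theta^{\ell_n}\ge-C_1/n\ge-\eps.
\]
The word $z=\omega|_k$ lies in $\cL_k$, so $ww$ has a prefix $\alpha z$ with $|\alpha|<|w|$. It satisfies $\phi_0(\alpha z)\ge-c(ww)\ge-2\eps$. By Lemma~\ref{lem:glue}(a), the word $W=\alpha\omega$ has $\phi_0(W)\ge-4\eps$.

The word $W$ begins with $z_0$, and all its factors of length $k$ lie in $\cL_k$. Also $|W|\le2n$. Hence \eqref{eq:factor}, \eqref{eq:LR} and Lemma~\ref{lem:glue}(b) give
\[
\phi(W|_j)\ge-4\eps+9\eps-\eps>\tau j\qquad(k\le j\le|W|).
\]

\emph{Step 3: the short prefixes.} Let $j_0\in\{0,\dots,k-1\}$ be the largest index with $\phi(W|_{j_0})\le\tau j_0$. Delete the first $j_0$ letters of $W$, and call the result $W'$. By subadditivity, for $1\le j\le|W'|$,
\[
\phi(W'|_j)\ge\phi(W|_{j_0+j})-\phi(W|_{j_0})>\tau j.
\]
Thus $W'\in T(\tau)$. Since $W'$ determines the last $n-k$ letters of $\omega$, we have $\#T(\tau)\ge m^{-k}\#\Omega_n$. Lemma~\ref{lem:count} completes the proof.
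\end{proof}

\subsection{Adaptive methodology}

The adaptive algorithms of \cite{GM} enlarge a polytope and evaluate its antinorm by linear programming. For a dominant family with one optimal cycle, it is enough to adapt the weights of the $1$-antinorm. Start with any letter $\pi$ and proceed as follows.
\begin{enumerate}
\item Compute $s=\rho(P_\pi)^{1/|\pi|}$ and the \emph{left} Perron vector $y$ of $P_\pi$.
\item Examine the nonempty words level by level. Discard $w$ and its extensions if $y^TP_w\ge s^{|w|}y^T$.
\item If an examined word has $\rho(P_w)^{1/|w|}<s$, restart from (1) with $\pi=w$. If no words are left, return $s$.
\end{enumerate}
Starting from leading eigenvectors and restarting are ideas of \cite{GP13}. The closest result we know is due to Mejstrik and Reif \cite{MR}. For the JSR, they relate a spectral gap with a unique optimal product to finite set-valued trees built on one leading eigenvector. The following is a counterpart for the LSR and the plain Gripenberg tree.

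\begin{proposition}\label{prop:restart}
Let $\cF$ be admissible. If the procedure stops, it returns $\check\rho$. It stops whenever $\cF$ is dominant and its simple optimal word is unique up to rotation.
\end{proposition}

\begin{proof}
If it stops, every word splits into discarded words, on which $a_y(P_w)\ge s^{|w|}$, and a remainder of bounded length. Hence $\check\rho\ge s$. The reverse inequality always holds.

Now assume dominance and uniqueness, and let $k_0$ be the length of the simple optimal word. While $s>1$, no prefix of the rotation in \eqref{eq:cycle} is discarded, so a restart occurs by level $k_0$. After finitely many restarts $s=1$. We may then take $\pi$ simple, and the surviving words form the tree $T(0)$ for $a_y$.

If this tree were infinite, it would have an infinite branch. By Lemma~\ref{lem:defects}, the branch has the form $\alpha\pi^\infty$. Write $\lim_nP_\pi^n=vy^T$. Both $a_y(P_{\alpha\pi^n})$ and $\rho(P_{\alpha\pi^n})$ tend to $y^TP_\alpha v$. This number is at most $1$, because the branch survives. By \eqref{eq:gap}, for large $n$ the word $\alpha\pi^n$ is a power of a rotation of $\pi$. It ends with $\pi$, so it is a power of $\pi$. But then $y^TP_{\alpha\pi^n}=y^T$ and the word is discarded, a contradiction.
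\end{proof}

\section{Illustrative example}\label{sec:example}

The family used in \cite[Section 5.1]{GM} is, after the transposition made there,
\[
A_1=\begin{pmatrix}7&2\\0&3\end{pmatrix},\qquad A_2=\begin{pmatrix}2&0\\4&8\end{pmatrix}.
\]
It is admissible, and the word $\pi=12\,112\,112$ is optimal \cite{GP13,GM}.

\begin{proposition}\label{prop:example}
For this family and the $1$-antinorm, $N(\delta)\ge C^{-1}\delta^{-901}$ for small $\delta$.
\end{proposition}

\begin{proof}
Let $\sigma=12\,112$, which is a prefix of $\pi$. Before normalization, the matrices of $\pi$ and $\sigma$ are
\[
\Pi=\begin{pmatrix}967768&1055104\\665328&742656\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}4492&4672\\3000&3648\end{pmatrix}.
\]
The eigenvalues of $\Pi$ are $\lambda_\pm=855212\pm4\sqrt{44666192953}$, and the LSR is $\lambda_+^{1/8}=6.0093134\ldots$. For the normalized products, $P_\pi^n\to vy^T$ with $y^T=(1,\,1.101440\ldots)$. The smallest entries of $\one^TP_{\pi|_j}$ and $y^TP_{\pi|_j}$ are as follows, to three decimals, the final $1$ being exact:
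\[
\begin{array}{c|cccccccc}
j&1&2&3&4&5&6&7&8\\\hline
\one^TP_{\pi|_j}&.832&.942&.866&.798&.956&.848&.794&.960\\
y^TP_{\pi|_j}&.883&.975&.911&.833&.995&.885&.827&1
\end{array}
\]
Direct computation also gives $\one^TP_\pi\le0.9604\,y^T$, $\ y^TP_\sigma\le1.007\,y^T$, and
\[
y^TP_\sigma v=\frac{\operatorname{tr}(\Pi\Sigma)-\lambda_-\operatorname{tr}\Sigma}{(\lambda_+-\lambda_-)\,\lambda_+^{5/8}}
=\frac{7836.802\ldots}{7836.539\ldots}<1.000034.
\]
Hence there is $n_*\ge1$ such that $y^TP_{\sigma\pi^n}\le1.000035\,y^T$ for $n\ge n_*$.

Consider the words $\pi^{n_0}\sigma\pi^{n_1}\cdots\sigma\pi^{n_{900}}$ with all $n_i\ge n_*$. They are distinct: to recover the exponents, split the word into the blocks $12$ and $112$, and cut before each block $12$. Their prefixes of length at most $8$ are covered by the first row of the table. Every longer prefix $w$ satisfies, for some prefix $t$ of $\pi$,
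\[
\one^TP_w\le0.9604\cdot1.000035^{900}\cdot1.007\;y^TP_t\le0.999\,y^TP_t.
\]
By the second row, $a_\one(P_w)\le0.999$. So $901$ is attainable, and \eqref{eq:attain} and Lemma~\ref{lem:tree} give the claim.
\end{proof}

The bound is asymptotic, and we do not estimate $C$. The proof shows where the large exponent comes from. On a logarithmic scale the antinorm leaves a margin of about $0.04$, while one insertion of $\sigma$ uses only about $3.4\cdot10^{-5}$ of it.

\section{Randomly generated families}\label{sec:random}

For large random matrices, both the margin and the price of an insertion can be computed.

\begin{theorem}\label{thm:random}
Fix $m\ge2$, and let all entries of $A_1,\dots,A_m\in\R^{d\times d}$ be independent and uniform on $[0,1]$. With probability tending to $1$ as $d\to\infty$, the family is dominant and its only simple optimal word is a letter. Its exponent $p$ for the $1$-antinorm satisfies
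\[
\frac{p}{\sqrt{2d\log d}}\ \longrightarrow\ \frac1{Z_{(2)}-Z_{(1)}}\qquad\text{in law},
\]
where $Z_{(1)}<Z_{(2)}$ are the two smallest of $m$ independent standard Gaussian variables. For $m=2$, their difference has the law of $\sqrt2\,|Z|$ with $Z$ standard Gaussian.
\end{theorem}

\begin{proof}
Write $B_i=\frac2dA_i=\frac1d\one\one^T+E_i$, and set
\[
\xi_i=\tfrac1d\one^TE_i\one,\qquad h_i=E_i^T\one,\qquad\mu=\sqrt{2\log d/(3d)}.
\]
The entries of $E_i$ are independent and centred, bounded by $1/d$, with variance $1/(3d^2)$. By the central limit theorem, the variables $\sqrt3\,d\,\xi_i$ converge to independent standard Gaussians. Moreover, in probability,
\[
\|E_i\|_2=O(d^{-1/2}),\qquad\one^TE_iE_j\one=O(d^{-1/2}),\qquad\min_k(h_i)_k=-(1+o(1))\mu.
\]
The first is the standard bound for matrices with independent bounded entries \cite[Theorem 4.4.5]{Ve}. For the second, the expansion of the second moment has $O(d^3)$ nonzero terms, each $O(d^{-4})$. For the third, the entries of $h_i$ are independent, and their tails are asymptotically Gaussian up to $o(d^{1/6})$ standard deviations \cite[Chapter XVI]{Fe}.

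Relabel so that $\xi_1<\xi_2<\cdots$, and let $\Delta=\xi_2-\xi_1$. Outside an event of arbitrarily small probability, for large $d$ these estimates hold with fixed constants and $\Delta\asymp1/d$. From here on, error terms are uniform in $d$ and in the words.

Let $J$ be the orthogonal projection onto $\one^\perp$. For $z\perp\one$ we have $(\one+z)^TB_i=\lambda_i(z)(\one+F_i(z))^T$, where
\[
\lambda_i(z)=1+\xi_i+\tfrac1dz^TE_i\one,\qquad F_i(z)=J(h_i+E_i^Tz)/\lambda_i(z).
\]
The vectors $h_i$ and $E_i\one$ have Euclidean norm $O(1)$. So on a Euclidean ball of large constant radius about $0$:
\begin{itemize}
\item $\lambda_i=1+O(1/d)$, and $\lambda_i$ is $O(1/d)$-Lipschitz;
\item $F_i$ maps the ball into itself, is $O(d^{-1/2})$-Lipschitz, and $\|F_i(z)-h_i\|_2=O(d^{-1/2})$.
\end{itemize}
With the bound on $\one^TE_iE_j\one$, this gives $\lambda_j=1+\xi_j+O(d^{-3/2})$ at $0$ and on the image of every $F_i$.

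The fixed point $z_*$ of $F_1$ yields a positive left eigenvector $\one+z_*$, so $\lambda_1(z_*)=\rho(B_1)$. Along a block of letters $1$, the state is within $O(d^{-1/2})$ of $z_*$ after one step and then converges geometrically. So the whole block contributes $O(d^{-3/2})$ to the sum of the terms $\log(\lambda_1(z)/\rho(B_1))$, whatever its length.

Let $w=i_1\cdots i_k$ be nonempty, with $\nu(w)$ letters different from $1$. It has at most $1+\nu(w)$ maximal blocks of letters $1$. We conclude that
\[
\rho(B_1)^{-k}\,\one^TB_{i_1}\cdots B_{i_k}=e^{D(w)}(\one+z)^T,
\]
where $\|z\|_2=O(1)$, $\min_jz_j=-(1+o(1))\mu$, and
\[
D(w)=\sum_{j=1}^k(\xi_{i_j}-\xi_1)+O\big((1+\nu(w))d^{-3/2}\big).
\]
Applying this to the powers of $w$ gives $\rho(B_{i_1}\cdots B_{i_k})\ge\rho(B_1)^ke^{\nu(w)\Delta/2}$. Hence the family is dominant, and $1$ is its only simple optimal word. Furthermore,
\[
\phi(w)=(1+o(1))\mu-(1+o(1))\sum_{j=1}^k(\xi_{i_j}-\xi_1).
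\]

Fix $\eps\in(0,1)$ and let $d$ be large. Words in $T(0)$ have $\nu(w)\le(1+\eps)\mu/\Delta$. Counting those of length at most $C_0/\tau$ gives $p\le(1+\eps)\mu/\Delta+1$. Conversely, if $r\le(1-\eps)\mu/\Delta$, then all nonempty prefixes of the words $1^{n_0}21^{n_1}\cdots21^{n_r}$ have $\phi\ge\eps\mu/2$. So $r+1$ is attainable. Since $\mu/\Delta\to\infty$, we obtain $p\Delta/\mu\to1$ in probability. Finally, $\mu/\Delta=\sqrt{2d\log d}\,/(\sqrt3\,d\Delta)$.
\end{proof}

\section{Conclusive remarks}\label{sec:conclusion}

For an admissible family and a slack antinorm, the cost of the Gripenberg-like algorithm is polynomial exactly when the family is dominant, and nearly exponential otherwise. We have not determined the term $o(1)$ in Theorem~\ref{thm:main}(ii), nor the possible costs when a non-dominant family is paired with an antinorm that is not slack. The polytope variants (A) and (E) of \cite{GM} are also outside our analysis.

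\subsection{Gripenberg's algorithm for the JSR}

Let $\cF$ now be a finite family of real matrices, $d\ge2$, normalized so that $\hat\rho=1$. Assume it is \emph{non-defective}, meaning that its products are bounded. This holds for every irreducible family. Fix a norm $\|\cdot\|$ on $\R^d$.

Gripenberg's algorithm is the recursion of Section~\ref{sec:cost} with two changes. The number $s_k$ is the largest value of $\rho(P_w)^{1/|w|}$ found so far, and a word $w$ of length $k\ge2$ is kept if $\min_j\|P_{w|_j}\|^{1/j}>s_{k-1}+\delta$. Let $N(\delta)$ again count the words kept. With the extremal norm $\|x\|_0=\sup_w\|P_wx\|$, put
\[
c(w)=-\log\rho(P_w),\qquad\phi(w)=\log\|P_w\|,\qquad\phi_0(w)=\log\|P_w\|_0,
\]
allowing infinite values. Definitions~\ref{def:dominant} and~\ref{def:slack} then apply verbatim. The \emph{rank-one condition} is
\begin{equation}\label{eq:wedge}
\hat\rho(\wedge^2\cF)<\hat\rho(\cF)^2,
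\end{equation}
where $\wedge^2\cF$ is the family of second exterior powers.

\begin{theorem}\label{thm:jsr}
Let $\cF$ be a non-defective real family with $\hat\rho=1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\cF$ is dominant, then $N(\delta)$ is polynomially bounded in $1/\delta$ for every norm. If \eqref{eq:wedge} also holds, then \eqref{eq:poly} holds with an integer $p\ge0$.
\item If $\cF$ is not dominant, \eqref{eq:wedge} holds, and the norm is slack, then $N(\delta)\ge\exp(\delta^{-1+o(1)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Property (P1) follows from submultiplicativity and the equivalence of norms, with $\phi=\phi_0=-\infty$ at zero products.

For (P3), the matrices of the prefixes are bounded and bounded away from $0$. Given $\eps'>0$, among sufficiently many of them two satisfy $\|P_\alpha(P_t-I)\|\le\eps'$. The least singular value of $P_t-I$ is then $O(\eps')$, and so is its determinant. Thus $P_t$ has an eigenvalue within $O((\eps')^{1/d})$ of $1$, which proves (P3).

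Take $\tau=\log(1+\delta)$. The comparisons between $N(\delta)$ and $\#T(\tau)$ in Lemma~\ref{lem:tree} use only (P1), with the inequalities for $s_k$ reversed. Lemma~\ref{lem:defects} uses only (P1) and (P3). This gives the polynomial bound.

Under \eqref{eq:wedge}, the product of the two largest singular values of $P_w$ is $O(\theta^{|w|})$ for some $\theta<1$. The singular value decomposition then gives (P2). An optimal product has a simple leading eigenvalue $\pm1$ and no other eigenvalue of modulus $1$. So \eqref{eq:powers} holds up to a sign, which does not affect norms. Identity \eqref{eq:split} becomes $\|vu^T\|=\|v\|\,\|u\|^*$, with the dual norm. Lemma~\ref{lem:glue} follows as before, with $|\lambda|$ in place of $\lambda$ and the quotients defining $L,R$ inverted. The proofs of Lemmas~\ref{lem:exponent}, \ref{lem:count} and~\ref{lem:lower} use nothing else.
\end{proof}

\begin{example}
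Hare, Morris, Sidorov and Theys \cite{HMST} found an explicit $\alpha_*\approx0.7493$ for which the pair
\[
\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\alpha_*\begin{pmatrix}1&0\\1&1\end{pmatrix}
\]
has no optimal word. This pair is irreducible and not dominant. It satisfies \eqref{eq:wedge}, since its JSR exceeds $1$ and its determinants are at most $1$.

The $1$-norm is slack for it. Indeed, consider normalized products of increasing length whose spectral radii tend to $1$. The normalized powers of each letter tend to $0$, so by \eqref{eq:factor} the blocks of equal letters have bounded length. Any factor containing both letters is positive. Hence every limit has the form $QA$, with $Q>0$ and $A$ one of the two matrices. Such a matrix is positive with unequal column sums, so its $1$-norm exceeds its spectral radius.

Gripenberg's algorithm with the $1$-norm therefore keeps at least $\exp(\delta^{-1+o(1)})$ products on this pair.
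\end{example}

\begin{remark}
Without \eqref{eq:wedge}, the exponent need not be an integer. Let $\cF$ consist of one plane rotation $A$ through $\vartheta$ right angles, with $\vartheta$ badly approximable. Then $\log\|A^n\|_1\asymp\operatorname{dist}(n\vartheta,\mathbb Z)$. This first falls below $\tau n$ at $n\asymp\tau^{-1/2}$, so $N(\delta)\asymp\delta^{-1/2}$.
\end{remark}

\end{document}
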